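# Decoy Communities: The Exact Price of Community Structure Deception in Planted Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Community structure deception (CSD) asks how to add few edges to a network so that no algorithm can find its communities. We determine the optimal trade-off in the planted partition model with many equal communities, diverging excess inner degree, and signal a constant factor above the recovery threshold. Let $\Delta$ be the expected number of inner edges in excess of that threshold. With $\kappa\Delta$ added edges and optimal play on both sides, the chance-corrected normalized mutual information of a balanced output tends to $\varphi(1+\kappa)$, where $\varphi$ interpolates linearly between the points $(j,1/j)$. Recall crosses one half at $\Delta$ edges. An optimal deceptor plants decoy communities. We also give residual entropy an operational meaning. In any graph whose communities have little internal structure, it bounds from below, to first order, the degree-weighted information that a detector can extract. This bound is tight, but minimizing it does not ensure privacy.

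## 1 Introduction

A published social network reveals the groups to which its users belong. Liu, Liu, Zhang, Zhu and Li [1] asked for a bounded number of dummy edges that conceal the whole community structure, whichever detector is used. They proposed *residual entropy minimization* (REM) and tested it against six detectors. Two questions remain. How many edges are needed against the best detector, which may know how the deception works? And what does residual entropy say about that detector?

We answer the first question for planted networks with $L\to\infty$ equal communities, under Assumption 1 below, and for detectors that output $L$ equal classes. We study the second on arbitrary graphs.

1. We find the limiting normalized mutual information (NMI), corrected for chance, at every budget $\kappa\Delta$. We also find the limiting recall and Jaccard index at integer $\kappa$. The criterion of [1] for nullifying a detector, recall at most $50\%$, has a sharp threshold at $\Delta$ edges (Corollary 1).
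2. We construct an optimal detector and an optimal deceptor. For NMI, both run in polynomial time when the Kesten–Stigum ratio diverges (Theorems 1 and 2).
3. On every graph, some detector extracts the residual entropy in degree-weighted mutual information, up to an error governed by the structure inside the communities (Theorem 3).
4. This bound is tight. Yet on disjoint cliques, two edge expansions can both asymptotically minimize the REM objective while one leaks almost everything and the other leaks an arbitrarily small fraction (Theorem 4).

**Related work.** Heuristics for hiding one community appear in [2, 3, 4], and structural entropy is due to Li and Pan [5]. Hiding an object among symmetric copies is the idea behind $k$-automorphism [6], which protects vertex identities.

The closest guarantees come from robust recovery. Makarychev, Makarychev and Vijayaraghavan [7] misclassify a fraction $O(\kappa)+o(1)$ of the vertices when the Kesten–Stigum ratio diverges, and give nearly matching lower bounds for two communities. Later algorithms reach the Kesten–Stigum threshold [8] or optimal accuracy [9, 10] under a sufficiently small fraction of corruptions. These works also allow deletions. We treat insertions only, but obtain exact constants, even when dummy edges far outnumber real ones. Without an adversary, the recovery threshold for many communities is studied in [11, 12].

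Several of our tools are borrowed: Grothendieck's inequality for sparse graphs [13], greedy approximation in the style of [14], locating communities by sampled cliques [15], the minimum-norm argument of list decoding [16], and the planting trick [17]. Lemma 8 is a version of the random-walk method for small-set expansion [18, 19, 20].

## 2 Problem Formulation

Let $G=(V,E)$ have $n$ vertices and $m$ edges. Logarithms are natural. We identify a partition with the set of unordered pairs of distinct vertices that share a class. "Whp" means with probability tending to $1$.

**Definition 1.** Let $n=Ls$. A partition is *balanced* if all its classes have size $s$. A balanced partition of $V$ thus has $N=n(s-1)/2$ pairs. In a *planted network*, $\mathcal P$ is a uniformly random balanced partition. Pairs become edges independently, with probability $p$ in $\mathcal P$ and $q<p$ outside it.

Write $\mathrm{kl}(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$, and set
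$$h=\frac{2\log L}{s-1},\qquad p_*=\max\{x\in[q,1]:\mathrm{kl}(x)\le h\},\qquad \Delta=N(p-p_*).$$
If $q=0$, then $p_*=0$. Note that $hN=n\log L$. So $p_*$ is the first-moment threshold: the density at which the evidence for a partition equals, to first order, its description length.

**Assumption 1.** $L\to\infty$, $q\le\frac12$, $s(p-q)\to\infty$, and $p-p_*\ge c(p-q)$ for a constant $c\in(0,1]$.

Both divergences may be arbitrarily slow. For running times only, we use the further condition that the Kesten–Stigum ratio diverges:
$$nq=o\big(s^2(p-q)^2\big).\tag{E}$$

**Definition 2.** A *deceptor with budget $k$* sees $(G,\mathcal P)$ and adds at most $k$ edges to obtain $G'$. A *detector* sees $G'$ and outputs a partition $\mathcal Q$. Both may be randomized and know the parameters. In Section 3, $\mathcal Q$ must be balanced.

Some restriction on $\mathcal Q$ is needed, since a single class has perfect recall. Let $H(\mathcal P|\mathcal Q)$ be the entropy of the community of a uniform vertex, given its class in $\mathcal Q$. With $\lambda=\log\min\{L,s\}$, our scores are
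$$R=\frac{|\mathcal P\cap\mathcal Q|}{N},\qquad J=\frac{|\mathcal P\cap\mathcal Q|}{|\mathcal P\cup\mathcal Q|}=\frac R{2-R},\qquad D=1-\frac{H(\mathcal P|\mathcal Q)}{\lambda}.$$
These are recall, Jaccard index and NMI, and all lie in $[0,1]$. For $L\le s$, $D$ is exactly the NMI of [1]. For $L>s$, every balanced guess has positive NMI, and $D$ removes that baseline. The uncorrected NMI is always $1-(1-D)\lambda/\log L$.

Finally, $\varphi:[1,\infty)\to(0,1]$ satisfies $\varphi(j)=1/j$ at integers and is linear between them.

## 3 The Price of CSD in Planted Networks

Assumption 1 holds throughout this section. The budget is $k=\lfloor\kappa\Delta\rfloor$ for a fixed $\kappa\ge0$.

**Three estimates.** A *kernel* is a positive semidefinite matrix with unit diagonal and entries in $[0,1]$. The indicator matrix of a partition is a kernel. By Schur's theorem, so is an entrywise product $K\circ K'$ of kernels.

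**Lemma 1.** *Let $A$ be the adjacency matrix of a planted network on at most $n$ vertices, with class size $s$, inner probability $p'\in[q,p]$ and outer probability $q$. Whp, uniformly over kernels $K$,*
$$\Big|\sum_{e\in\mathcal P}(A_e-p')K_e\Big|=o(\Delta).$$
*Under (E), the same holds for $\big|\sum_{e\notin\mathcal P}(A_e-q)K_e\big|$.*

*Proof.* Consider a symmetric matrix $M$ with independent centered entries in $[-1,1]$, of total variance $\sigma^2$. Bernstein's inequality and a union bound give $|x^\top My|=O(\sigma\sqrt n+n)$ for all sign vectors $x,y$, whp. Grothendieck's inequality says that $|\sum M_{uv}\langle x_u,y_v\rangle|$, for unit vectors, is at most an absolute constant times this maximum. Hence our two sums are $O(n\sqrt{sp}+n)$ and $O(n\sqrt{nq}+n)$.

Since $\Delta=\Theta(ns(p-q))$, it remains to check that $s(p-q)^2/p\to\infty$. If $p\ge2q$, this ratio is at least $s(p-q)/2$. Otherwise
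$$h\le \mathrm{kl}(p)\le\frac{(p-q)^2}{q(1-q)}\le\frac{4(p-q)^2}{p},$$
so the ratio is at least $\frac12\log L$. ∎

The next lemma says that each new pair costs at most $h$ nats to describe. It drives both the detector and the deceptor.

**Lemma 2.** *Fix $t$. Let $U\subseteq V$, and let $S_0$ be a set of pairs of maximum degree at most $s$. At most $e^{hx+O(n)}$ tuples of balanced partitions of $U$ satisfy $|(\mathcal Q_1\cup\dots\cup\mathcal Q_t)\setminus S_0|\le x$.*

*Proof.* First count the $\mathcal Q$ with $|\mathcal Q\setminus S|=y$, for a given $S$ of maximum degree at most $ts$. In each class choose as *leader* a vertex lying in the fewest pairs of $\mathcal Q\setminus S$. Call a non-leader *far* if its pair with its leader is outside $S$. By averaging, there are at most $2y/s$ far vertices.

The partition is determined by:

- the set of leaders and the set of far vertices ($4^n$ choices);
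- for each leader, the $S$-neighbors in its class ($2^{tsL}=2^{tn}$ choices in total);
- the leader of each far vertex ($L^{2y/s}\le e^{hy}$ choices).

Apply this to each $\mathcal Q_i$ with $S=S_0\cup\mathcal Q_1\cup\dots\cup\mathcal Q_{i-1}$. Then sum over the at most $(N+1)^t$ sequences of values $y$. ∎

**Lemma 3.** *Fix $t$. Whp every union $S$ of at most $t$ balanced partitions satisfies $|E\cap(S\setminus\mathcal P)|\le p_*|S\setminus\mathcal P|+o(\Delta)$.*

*Proof.* The case $q=0$ is trivial. Otherwise $\mathrm{kl}(p_*)=h$, and convexity gives $\mathrm{kl}'(p_*)\ge h/(p_*-q)\ge chN/\Delta$. Fix $\varepsilon>0$ and condition on $\mathcal P$. By Chernoff's bound, $x$ given pairs outside $\mathcal P$ contain at least $p_*x+\varepsilon\Delta$ edges with probability at most
$$\exp\big(-x\,\mathrm{kl}(p_*+\varepsilon\Delta/x)\big)\le\exp(-hx-c\varepsilon n\log L).$$
Here $\mathrm{kl}=\infty$ above $1$. Take a union bound using Lemma 2 with $S_0=\mathcal P$, and recall that $L\to\infty$. ∎

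**The detector.** The detector first covers the true pairs by a small set $S$. Each vertex then guesses among the cliques of $S$ around it.

Let $A'$ be the adjacency matrix of $G'$. For a small constant $\eta$, put
$$\theta=p-\eta(p-p_*),\qquad f(Y)=\sum_e(A'_e-\theta)Y_e,\qquad t=\lceil(2+\kappa)/\eta^2\rceil,$$
where $e$ ranges over all pairs. Let $\mathcal K$ consist of the indicators of balanced partitions. Under (E), let $\mathcal K$ consist of all kernels instead. The other constants are chosen in Lemma 5.

> **Algorithm 1: The covering detector**
>
> **Input:** $G'$. **Output:** a balanced partition $\mathcal Q$.
>
> 1. Set $Y=0$. Repeat at most $t$ times: find $K\in\mathcal K$ maximizing the gain $f(K\circ(1-Y))$ to within $\eta^2\Delta$. If its gain is below $\eta^2\Delta$, leave the loop. Otherwise add $K\circ(1-Y)$ to $Y$.
> 2. Set $S=\{e:Y_e\ge1-\sqrt\eta\}$.
> 3. Remove from $S$ all pairs at vertices of $S$-degree above $s/\xi$. Make each vertex a *landmark* independently with probability $b/s$.
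> 4. For each $v$, take a maximal family of disjoint $a$-cliques of $S$ among the landmarks $S$-adjacent to $v$. Label $v$ by a uniformly random member, or by a blank if there is none.
> 5. Sort the vertices by label and cut the list into $L$ blocks of size $s$.

**Lemma 4.** *For every $\xi>0$ and small enough $\eta$, whp, whichever $k$ or fewer edges are added, Step 2 yields*
$$|S|\le(1+\kappa+\xi)N,\qquad|\mathcal P\setminus S|\le\xi N.\tag{1}$$

*Proof.* After $i\le t$ updates, $1-Y$ is the entrywise product of the matrices $1-K_1,\dots,1-K_i$. It is therefore a signed sum of $2^i$ kernels, and Lemma 1 applies to $Y$ and $1-Y$. Moreover $\sum_{e\notin\mathcal P}(A_e-p_*)Y_e\le o(\Delta)$. This follows from Lemma 3 or, under (E), from Lemma 1 and $q\le p_*$. Thus
$$i\eta^2\Delta\le f(Y)\le k+(p-p_*)N-(\theta-p_*)\sum_eY_e+o(\Delta)\le\Delta\Big(1+\kappa+o(1)-\frac{1-\eta}{N}\sum_eY_e\Big).$$
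So $i<t$ and $\sum_eY_e\le(1+\kappa+o(1))N/(1-\eta)$.

When the loop ends, the gain of $\mathcal P$ is at most $2\eta^2\Delta$. Since $A'\ge A$, that gain is at least $\eta(\Delta/N)\sum_{e\in\mathcal P}(1-Y_e)-o(\Delta)$. Hence $\sum_{e\in\mathcal P}(1-Y_e)\le3\eta N$. It follows that $|\mathcal P\setminus S|\le3\sqrt\eta N$, while $|S|\le\sum_eY_e/(1-\sqrt\eta)$. ∎

**Lemma 5.** *For every $\gamma>0$ there are constants $a,b,\xi$ such that, for large $n$, (1) implies $\mathbb E D\ge\varphi(1+\kappa)-\gamma$ over the randomness of Steps 3–5.*

*Proof.* Fix a small $\delta>0$. Take $b=(1+\delta)a$, with the integer $a$ so large that $\Pr[\mathrm{Bin}(s-1,b/s)<a]\le\delta$ for large $s$. Take $\xi=\delta/b^2$. Constants in $O(\delta)$ and $O(\xi)$ depend only on $\kappa$. Step 3 isolates at most $(2+\kappa)\xi n$ vertices of high degree, so afterwards $|\mathcal P\setminus S|=O(\xi)N$.

Let $v$ be a uniform vertex and $j_v$ the size of its family. The cliques are disjoint, so
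$$\mathbb E j_v\le\frac1a\cdot\frac bs\cdot\frac{2|S|}n\le(1+\delta)(1+\kappa+\xi).$$
Call $v$ *good* if its community has at least $a$ landmarks other than $v$, and these form a clique of $S$ together with $v$. Counting missing pairs shows that $v$ is bad with probability at most $\delta+O(\xi)(b+b^2)=O(\delta)$.

Call $v$ a *hit* if its label meets its community. If $v$ is good, maximality forces some member of its family to meet its community. It is then a hit with probability at least $1/j_v$.

Let $\psi$ be the affine function through $(j,1/j)$ and $(j+1,1/(j+1))$, where $j=\lfloor1+\kappa\rfloor$. It is decreasing, $\psi(0)\le2$, and $\psi(i)\le1/i$ for all integers $i\ge1$. Hence
$$\Pr[\text{hit}]\ge\psi(\mathbb Ej_v)-2\Pr[\text{bad}]\ge\varphi(1+\kappa)-O(\delta).$$

The expected number of $a$-cliques of landmarks is at most $n(s/\xi)^{a-1}(b/s)^a=O(L)$. If $z$ labels are used, Step 5 creates at most $L+z$ block–label combinations. So $H(\text{label}\,|\mathcal Q)\le\log(1+z/L)$, which has expectation $O(1)$.

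A hit has at most $a$ possible communities given its label. Any vertex has at most $\min\{L,s\}$ given its block. Revealing the label and whether $v$ is a hit therefore gives
$$\mathbb EH(\mathcal P|\mathcal Q)\le O(1)+\log2+\log a+(1-\Pr[\text{hit}])\lambda .$$
Since $\lambda\to\infty$, the lemma follows for small $\delta$. ∎

**Theorem 1.** *Under Assumption 1, fix $\kappa\ge0$ and $\gamma>0$. For large $n$, against every deceptor with budget $\kappa\Delta$:*

*(a) Algorithm 1, with suitable constants, has $\mathbb ED\ge\varphi(1+\kappa)-\gamma$. Under (E) it runs in polynomial time.*

*(b) A second detector has $\mathbb ER\ge\frac1{1+\kappa}-\gamma$ and $\mathbb EJ\ge\frac1{1+2\kappa}-\gamma$.*

*Proof.* Part (a) combines Lemmas 4 and 5. Under (E), Step 1 solves a constant number of semidefinite programs, and Step 4 takes time $n^{O(a)}$.

For (b), compute $S$ as in Step 2 and assume (1). Consider the convex hull of the pair-indicator vectors of balanced $\mathcal Q$ with $|\mathcal Q\setminus S|\le\xi N$. Let $y$ be its point of least norm, and output a random such $\mathcal Q$ with mean indicator $y$. The hull contains $1_{\mathcal P}$, so
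$$\mathbb E|\mathcal P\cap\mathcal Q|=\langle1_{\mathcal P},y\rangle\ge\|y\|^2\ge\frac{(\sum_{e\in S}y_e)^2}{|S|}\ge\frac{(1-\xi)^2N}{1+\kappa+\xi}.$$
Take $\xi$ small. The bound on $J$ follows because $R/(2-R)$ is increasing and convex. ∎

**The deceptor.** Noise already contains partitions of density close to $p_*$. The deceptor selects a few and raises their density to $p$, at a cost of about $\Delta$ each. To make them indistinguishable from $\mathcal P$, it draws them from a posterior distribution.

Fix $\varepsilon\in(0,1)$ and put $p_0=\max\{q,\ p_*-\varepsilon(p-p_*)\}$. Consider a planted network on a set $U$ with $|U|=\Theta(n)$, with the same $s,p,q$ and with partition $\mathcal P_1$. Write $N_U=|U|(s-1)/2$, so that $hN_U=|U|\log L$. Let $H_U$ denote entropy for a uniform vertex of $U$.

> **Algorithm 2: The decoy deceptor**
>
> **Input:** the network on $U$, $\mathcal P_1$, and a constant integer $j\ge1$. **Output:** dummy edges.
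>
> 1. In a private copy, keep each inner edge with probability $p_0/p$. Call the result $G_0$, and call the set of removed edges $F_1$.
> 2. Draw $\mathcal P_2,\dots,\mathcal P_j$ independently from the conditional law of $\mathcal P_1$ given $G_0$.
> 3. For $i\ge2$, put each pair of $\mathcal P_i$ that is not an edge of $G_0$ into $F_i$, independently with probability $(p-p_0)/(1-p_0)$.
> 4. Add $F_2\cup\dots\cup F_j$ to the original network.

The graph $G_0$ is planted with inner probability $p_0$. Given $(G_0,\mathcal P_1)$, the set $F_1$ follows the rule of Step 3. Hence *the pairs $(\mathcal P_i,F_i)$, $1\le i\le j$, are i.i.d. given $G_0$*, and the released graph $G_0\cup F_1\cup\dots\cup F_j$ is symmetric in them. In particular $|F_i|\sim\mathrm{Bin}(N_U,p-p_0)$.

We must show that no single output is informative about many of the $\mathcal P_i$ at once. Let $\Omega$ be the set of balanced partitions of $U$. Then
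$$|\Omega|\ge\frac{(|U|/e)^{|U|}}{s^{|U|}L^L}\ge e^{hN_U-o(hN)}.\tag{2}$$

**Lemma 6.** *Let $\beta=(\log L)/\lambda$. Uniformly over partitions $\mathcal Q$ of $U$ into at most $L$ classes,*
$$\sum_{\pi\in\Omega}e^{-\beta|U|H_U(\pi|\mathcal Q)}\le e^{o(hN)}.$$

*Proof.* Enlarge the sum to all maps $U\to[L]$. It then factors over the classes of $\mathcal Q$. On a class of size $z$, a histogram of entropy $H$ arises from at most $e^{zH}$ maps.

If $L\le s$, then $\beta=1$. The factor is at most the number of histograms, which is at most $2^{z+L}$. The product is at most $4^n$.

If $L>s$, then $L=s^\beta$. At most $2^zL^u/u!$ histograms have $u$ nonzero entries. By concavity, each has $zH\ge(u-1)\log z$. So the factor is at most
$$2^z\sum_{u=1}^z\frac{L^u}{u!}z^{-(\beta-1)(u-1)}=2^z\,\frac Lz\sum_{u=1}^z\frac{z^u}{u!}\Big(\frac sz\Big)^{\beta(u-1)}\le L(2e)^ze^{\beta s}.$$
The product is at most $\exp(L\log L+O(n)+\beta n)$. This is $e^{o(n\log L)}$, since $s,\lambda\to\infty$. ∎

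**Lemma 7.** *For every $\delta>0$, whp:*

*(i) $|\mathcal P_1\cup\dots\cup\mathcal P_j|\ge(j-\delta)N_U$;*

*(ii) every partition $\mathcal Q$ of $U$ into at most $L$ classes has $\sum_iH_U(\mathcal P_i|\mathcal Q)\ge(j-1-\delta)\lambda$.*

*Proof.* For $\boldsymbol\pi\in\Omega^j$, let $w(\boldsymbol\pi)=jN_U-|\bigcup_i\pi_i|$. We claim that some event $\mathcal G$ of probability $1-o(1)$ satisfies, for all $\boldsymbol\pi$,
$$\Pr[(\mathcal P_i)_i=\boldsymbol\pi,\ \mathcal G]\le|\Omega|^{-j}\exp\big((1-c\varepsilon)h\,w(\boldsymbol\pi)+o(hN)\big).\tag{3}$$
If $p_0=q$, the tuple is uniform and (3) is clear. So let $p_0>q$, which implies $q>0$.

Let $\mu$ be the Erdős–Rényi law on $U$ with edge probability $q$, and let $A$ be the adjacency matrix of $G_0$. For a set $T$ of pairs, define
$$\Lambda_T=\prod_{e\in T}\Big(\frac{p_0}q\Big)^{A_e}\Big(\frac{1-p_0}{1-q}\Big)^{1-A_e},\qquad Z=\frac1{|\Omega|}\sum_{\pi\in\Omega}\Lambda_\pi .$$
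By Bayes' rule, $(G_0,\boldsymbol\pi)$ has probability $\mu(G_0)|\Omega|^{-j}Z^{1-j}\prod_i\Lambda_{\pi_i}$. The law of $G_0$ is $Z\mu$, so $\Pr[Z<e^{-n}]\le e^{-n}$.

We have
$$\log\Lambda_T=\mathrm{kl}(p_0)|T|+\mathrm{kl}'(p_0)\sum_{e\in T}(A_e-p_0).$$
Convexity gives
$$\mathrm{kl}(p_0)\le h\,\frac{p_0-q}{p_*-q}\le(1-c\varepsilon)h,\qquad0<\mathrm{kl}'(p_0)\le\frac h{p_*-p_0}=\frac{hN}{\varepsilon\Delta}.$$
Let $T_i=\mathcal P_i\cap\bigcup_{l<i}\mathcal P_l$. On $\mathcal P_i$, its indicator is a signed sum of at most $2^j$ kernels. Each $(G_0,\mathcal P_i)$ is a planted network, so Lemma 1 gives, whp,
$$\log\Lambda_{T_i}\le(1-c\varepsilon)h|T_i|+o(hN)\quad\text{for all }i.$$
Let $\mathcal G$ be the event that these bounds hold and $Z\ge e^{-n}$. Now $\prod_i\Lambda_{\pi_i}=\Lambda_{\cup_i\pi_i}\prod_i\Lambda_{T_i}$ and $\sum_i|T_i|=w(\boldsymbol\pi)$. Summing over $G_0$ and using $\mathbb E_\mu\Lambda_{\cup_i\pi_i}=1$ proves (3).

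(i) By Lemma 2 with $S_0=\emptyset$, at most $e^{h(jN_U-w)+O(n)}$ tuples have a given value $w$. By (2) and (3), their total probability on $\mathcal G$ is at most $e^{-c\varepsilon hw+o(hN)}$. Sum over $w>\delta N_U$.

(ii) For a uniform tuple and a fixed $\mathcal Q$, Markov's inequality, Lemma 6 and (2) bound the failure probability by
$$e^{(j-1-\delta)hN_U}\big(|\Omega|^{-1}e^{o(hN)}\big)^j\le e^{-(1+\delta)hN_U+o(hN)}.$$
There are at most $L^{|U|}=e^{hN_U}$ choices of $\mathcal Q$. So (ii) fails for at most a fraction $e^{-\delta hN_U+o(hN)}$ of all tuples. By (i), we may restrict to $w\le\delta N_U/2$. There (3) inflates probabilities by at most $e^{\delta hN_U/2+o(hN)}$. ∎

**Theorem 2.** *Under Assumption 1, fix $\kappa\ge0$ and $\gamma>0$. There is a deceptor with budget $\kappa\Delta$ such that, for large $n$, every detector has*
$$\max\{D,R\}\le\varphi(1+\kappa)+\gamma$$
*with probability at least $1-\gamma$. Under (E), the deceptor runs in polynomial time.*

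*Proof.* Assume $\kappa>0$, since $\varphi(1)=1$. Take a large constant $B$ and small constants $\varepsilon,\delta$. Split the communities uniformly at random into $B$ groups of prescribed sizes $\lfloor L/B\rfloor$ or $\lceil L/B\rceil$. Given their vertex sets $U_1,\dots,U_B$, the groups are independent planted networks. The edges between groups are independent of them.

Let $x$ be the largest multiple of $1/B$ not exceeding $1+\kappa/(1+2\varepsilon)$. Choose $j_g\in\{\lfloor x\rfloor,\lceil x\rceil\}$, for $1\le g\le B$, with average $x$. The average of $1/j_g$ is then $\varphi(x)$. Run Algorithm 2 on each $U_g$ with $j=j_g$.

Whp this adds at most $(1+o(1))(x-1)(1+\varepsilon)\Delta\le\kappa\Delta$ edges. If the budget would be exceeded, add nothing. This changes probabilities by $o(1)$, so we ignore it.

Give the detector the groups and, for each group, its $j_g$ partitions in uniformly random order. Condition on this information, on $G'$ and on the output $\mathcal Q$. By symmetry, the positions of the true partitions in these lists are independent and uniform. Whp all the lists satisfy Lemma 7. Assume that they do.

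Let $\mathcal P^g$ be the true partition of $U_g$. Since conditioning reduces entropy,
$$D\le\sum_g\frac{|U_g|}n\Big(1-\frac{H_{U_g}(\mathcal P^g|\mathcal Q)}\lambda\Big),\qquad R=\sum_g\frac{|U_g|}n\Big(\frac{|\mathcal P^g\cap\mathcal Q|}{N_{U_g}}\Big).$$
In each sum the bracketed terms are independent and lie in $[0,1]$. Each has mean at most $(1+\delta)/j_g$. For $D$, this is Lemma 7(ii). For $R$, note that $\mathcal Q$ has at most $N_{U_g}$ pairs in $U_g$, so Lemma 7(i) gives $\sum_i|\mathcal P_i\cap\mathcal Q|\le(1+\delta)N_{U_g}$.

Both sums thus have mean at most $\varphi(x)+\delta+o(1)$ and variance $O(1/B)$. Chebyshev's inequality gives the bound.

Finally, we show that (E) implies $p_*-q=o(p-q)$. Otherwise, along a subsequence, $y=s(p_*-q)\to\infty$ and $nq=o(y^2)$. Then $(p_*-q)/q=Ly/(nq)\ge L/y$. The standard inequality $\mathrm{kl}(q+u)\ge\frac u2\log(1+u/q)$ gives
$$8\log L\ge2sh\ge y\log(1+L/y)\ge9\log(1+L/9),$$
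which is false for large $L$. So under (E) we eventually have $p_0=q$, and Step 2 simply draws uniform partitions. ∎

Theorems 1 and 2 match, as follows.

**Corollary 1.** *Under Assumption 1, let the deceptor minimize and the detector maximize an expected score, with budget $\kappa\Delta$ and balanced outputs. Whichever player commits first:*

- *the value of $D$ tends to $\varphi(1+\kappa)$ for every $\kappa\ge0$;*
- *for integer $\kappa$, the values of $R$ and $J$ tend to $\frac1{1+\kappa}$ and $\frac1{1+2\kappa}$;*
- *the value of $R$ is eventually above $\frac12$ if $\kappa<1$, and below $\frac12$ if $\kappa>1$.*

For non-integer $\kappa$, our two bounds on recall differ by a factor of at most $9/8$.

## 4 Residual Entropy as Leaked Information

Now let $G$ be any graph without isolated vertices, and let $\mathcal P$ be any partition into at most $L$ classes, where $L\ge2$. Write $\nu(X)$ for the volume of $X$ and $e(X)$ for the number of edges inside it. By [1, Eq. (8)], the residual entropy is
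$$\mathrm{Res}_{\mathcal P}(G)=\mathcal H(G)-\mathcal H_{\mathcal P}(G)=\sum_{X\in\mathcal P}\frac{e(X)}m\log\frac{2m}{\nu(X)}.$$
Here $\mathcal H(G)$ is the entropy of a vertex drawn proportionally to its degree. REM minimizes $\rho_{\mathcal P}=\mathrm{Res}_{\mathcal P}/\mathcal H$. Let $I_d(\mathcal P;\mathcal Q)$ be the mutual information between the two classes of such a vertex.

**Definition 3.** Let $\nu_X(T)$ be the volume of $T\cap X$ in the induced graph $G[X]$. The *inner residual entropy* is the following maximum over all partitions $\mathcal Q$:
$$r_{\mathcal P}(G)=\max_{\mathcal Q}\sum_{X\in\mathcal P}\sum_{T\in\mathcal Q}\frac{e(X\cap T)}m\min\Big\{\log L,\ \log\frac{2e(X)}{\nu_X(T)}\Big\}.$$

It measures how far the communities split into smaller ones. Suppose every $G[X]$ has second normalized adjacency eigenvalue at most $\alpha\ge0$. Then $e(X\cap T)/e(X)\le u^2+\alpha u$, where $u=\nu_X(T)/2e(X)$. Hence $r_{\mathcal P}\le1+\alpha\log L$. For cliques, $r_{\mathcal P}\le1$.

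The next lemma is needed only for the running time. For $F\subseteq E$, let $e_F(X)$ count the edges of $F$ inside $X$.

**Lemma 8.** *For each $\alpha\in(0,\frac12]$ there are $\alpha',C>0$ with the following property. Let $F\subseteq E$ and $\bar\nu\le2m$. If a nonempty $X$ has $\nu(X)\le\bar\nu$ and $2e_F(X)\ge\alpha\nu(X)$, then in polynomial time one finds a nonempty $T$ with $\nu(T)\le C\bar\nu m^\alpha$ and $2e_F(T)\ge\alpha'\nu(T)$.*

*Proof.* Weight all norms by the degrees $d_u$ in $G$. The operator $(Wf)(u)=d_u^{-1}\sum_{uv\in F}f(v)$ is self-adjoint and contracts the $1$-norm and the $2$-norm. Put
$$\ell=\Big\lceil\frac{\alpha\log(2m)}{2\log(1/\alpha)}\Big\rceil,\qquad\zeta=\alpha^{1+1/\alpha}.$$
Jensen's inequality for the spectral measure gives $\|W^\ell1_X\|_2\ge\alpha^\ell\|1_X\|_2$. The function $1_X/\nu(X)$ is a convex combination of the functions $1_v/d_v$. So for some $v$, the sequence $f_i=W^i1_v/d_v$ has $\|f_\ell\|_2\ge\alpha^\ell/\sqrt{\bar\nu}\ge\zeta^\ell$. Since $\|f_0\|_2\le1$, some $i<\ell$ has $\|f_{i+1}\|_2\ge\zeta\|f_i\|_2$.

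Then $g=f_i+f_{i+1}\ge0$ satisfies
$$\|g\|_1\le2,\qquad\|g\|_2^2\ge\alpha^{2\ell}/\bar\nu,\qquad\langle g,Wg\rangle\ge2\|f_{i+1}\|_2^2\ge\tfrac12\zeta^2\|g\|_2^2.$$
Summing over oriented edges of $F$, we have $\sum\max(g_u,g_v)^2\le2\|g\|_2^2$. Cauchy–Schwarz therefore gives $\sum\min(g_u,g_v)^2\ge\zeta^4\|g\|_2^2/8$.

Let $z=\zeta^4\|g\|_2^2/32$ and $T_\tau=\{u:g_u^2>\tau\}$. Then
$$\int_{z^2}^\infty2e_F(T_\tau)\,d\tau\ge\sum\min(g_u,g_v)^2-z\|g\|_1\ge\frac{\zeta^4}{16}\|g\|_2^2\ge\frac{\zeta^4}{16}\int_{z^2}^\infty\nu(T_\tau)\,d\tau .$$
So some nonempty $T_\tau$ with $\tau\ge z^2$ works with $\alpha'=\zeta^4/16$. Its volume is at most $2/z\le C\bar\nu m^\alpha$. The algorithm tries every $v$, $i$ and level set. ∎

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are a constant $C$ and a randomized detector with the following property. Given $G$ and $L$, it outputs $\mathcal Q$ with at most $L$ classes such that every $\mathcal P$ with at most $L$ classes satisfies*
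$$\mathbb E\,I_d(\mathcal P;\mathcal Q)\ge\mathrm{Res}_{\mathcal P}(G)-\varepsilon\log L-C\,(1+r_{\mathcal P}(G)).$$
*A polynomial-time detector achieves this with $\varepsilon\log m$ in place of $\varepsilon\log L$.*

*Proof.* For an edge $e$ inside a class $T$ of $\mathcal Q$, let $\mathrm{val}_{\mathcal Q}(e)=\min\{\log L,\log(2m/\nu(T))\}$. For other edges let it be $0$. For $\mathcal P$, the truncation loses at most $\sum_X\frac{\nu(X)}{2m}\cdot\frac{2m}{L\nu(X)}\le1$ on average. Hence
$$\frac1m\sum_e\mathrm{val}_{\mathcal P}(e)\ge\mathrm{Res}_{\mathcal P}(G)-1.\tag{4}$$

*Covering.* We find $t=O_\varepsilon(1)$ partitions $\mathcal Q_i$, each with at most $L+1$ classes, such that $\mathrm{val}=\max_i\mathrm{val}_{\mathcal Q_i}$ satisfies, for every $\mathcal P$,
$$\frac1m\sum_e\big(\mathrm{val}_{\mathcal P}(e)-\mathrm{val}(e)\big)_+\le\varepsilon\log L+O_\varepsilon(1).\tag{5}$$
Start from the one-class partition. Add any partition with at most $L$ classes that raises $\sum_e\mathrm{val}(e)$ by more than $\varepsilon m\log L$. This stops within $1/\varepsilon$ rounds, and then (5) holds.

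*Rounding.* Each vertex picks a random incident edge $e$ and an index $i$ attaining $\mathrm{val}(e)$. Its label is $(i,T)$, where $T$ is its class in $\mathcal Q_i$. Merging labels in batches of $2t$ leaves at most $L$ classes and loses at most $\log(2t)$ of information.

Apply Gibbs' inequality with the trial conditional law $\frac12\big(\frac{\nu(X\cap T)}{\nu(T)}+\frac{\nu(X)}{2m}\big)$ for the community $X$ given the label. This gives
$$\mathbb EI_d\ge\mathbb E\Big[\log\frac{2m\,\nu(X\cap T)}{\nu(T)\nu(X)}\Big]_+-\log(4t).$$
In the expectation on the right, the chosen edge $e$ is uniform on $E$. If $e$ lies inside $X$ and $\mathrm{val}(e)>0$, then $e$ lies inside $X\cap T$. As $\mathrm{val}(e)\le\log L$, the bracket is then at least
$$\mathrm{val}(e)-\log\frac{\nu(X)}{2e(X)}-\min\Big\{\log L,\ \log\frac{2e(X)}{\nu_X(T)}\Big\}.$$
For other edges, bound it by $0$. The second term contributes at most $\sum_X\nu(X)/2m=1$ to the expectation. The third contributes at most $r_{\mathcal P}(G)$ for each index $i$. With (4) and (5), this proves the first claim.

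*Covering in polynomial time.* Let $1/\alpha=\lceil4/\varepsilon\rceil$. Treat each scale $\bar\nu=(2m)^{i\alpha}$, $1\le i\le1/\alpha$, separately, starting from $F=E$.

A *phase* begins with all vertices unused. It applies Lemma 8 repeatedly to the edges of $F$ between unused vertices, and marks each set found as used, until the search fails. The sets can be taken disjoint, since dropping used vertices preserves both bounds of the lemma. If the used volume is at most $\alpha m$, this scale ends. Otherwise, record the partition formed by these sets and the remainder. Delete from $F$ the edges inside the sets, and start a new phase.

Each recorded phase deletes at least $\alpha\alpha'm/2$ edges, so there are $O_\varepsilon(1)$ phases. At the end, at most $2\alpha m$ edges of $F$ lie inside communities of volume at most $\bar\nu$. Indeed, at most $\alpha m$ touch used vertices, and the failed search bounds the others by $\alpha m$.

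In each recorded partition, merge classes of volume below $2m/L$, two at a time, until at most one such class is left. This leaves at most $L+1$ classes and lowers values by at most $\log2$.

Suppose an edge inside $X$ stays in $F$ at exactly $u$ of the scales $\bar\nu\ge\nu(X)$. Consider the first such scale at which it is deleted, if any. Its shortfall in (5) is at most $(u+2)\alpha\log(2m)+O_\varepsilon(1)$, and this also holds if it is never deleted. The values $u$ sum to at most $2m$ over all edges. So the average shortfall is at most $4\alpha\log(2m)+O_\varepsilon(1)$, which is (5) with $\varepsilon\log m$. ∎

**Theorem 4.** *Fix an integer $j\ge2$. Let $G$ consist of cliques on the classes of a uniform balanced partition $\mathcal P$, with $s\ge L\to\infty$. There are two randomized expansions that whp add $(1+o(1))(j-1)N$ edges, have residual entropy $(1/j+o(1))\log L$, and minimize $\rho_{\mathcal P}$ for that budget up to a factor $1+o(1)$. Moreover, among detectors that output at most $L$ classes:*

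*(a) after the first expansion, every detector has $\mathbb EI_d\le(1/j+o(1))\log L$;*

*(b) after the second, some detector has $\mathbb EI_d=(1-o(1))\log L$.*

*Proof.* In any expansion with $m'=O(N)$ edges in total, each community has $N/L$ inner edges and volume at least $2N/L$. With Jensen's inequality, this gives
$$\mathrm{Res}_{\mathcal P}=\frac N{m'}\log L+O(1).$$
Also $\mathcal H\le\log n$. So an expansion minimizes $\rho_{\mathcal P}$ asymptotically if $m'=(1+o(1))jN$ and its degree-proportional distribution is within $o(1)$ of uniform in total variation. In that case, passing between $I_d$ and the unweighted mutual information costs $o(\log L)$.

For (a), run Algorithm 2 with $U=V$, $p=1$ and $q=0$. All degrees are at most $j(s-1)$, and by Lemma 7(i) their average is $(1-o(1))j(s-1)$. This gives the required near-uniformity. The true partition is uniform among the $j$ exchangeable ones, so Lemma 7(ii) gives $\mathbb EH(\mathcal P|\mathcal Q)\ge(1-1/j-o(1))\log L$.

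For (b), add each missing pair independently with probability $q'=(j-1)(s-1)/(n-s)$. Each degree has mean $j(s-1)$ and variance at most $js$, which again gives near-uniformity. The result is a planted network with probabilities $1$ and $q'\to0$. Since $h\to0$, eventually $p_*\le\frac12$, and Assumption 1 holds. Apply Theorem 1(a) with $\kappa=0$. ∎

Here $r_{\mathcal P}\le1$, so (a) shows that the coefficient of $\mathrm{Res}_{\mathcal P}$ in Theorem 3 cannot be increased. When communities have little internal structure, small residual entropy is thus necessary for deception. By (b), it is not sufficient.

## 5 Conclusions and Future Work

In planted networks satisfying Assumption 1, each $\Delta$ dummy edges buy one decoy partition, and no other use of those edges lowers the NMI further in the limit. Residual entropy gives a tight floor on the leak when communities have little internal structure. Whether that floor is reached depends on where the edges are placed.

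Four questions remain open:

1. What is the exact recall at non-integer $\kappa$?
2. What is the price at bounded inner degree, or with unequal communities?
3. What can polynomial-time players achieve when (E) fails? Our algorithms then use exhaustive search and exact posterior sampling.
4. How does the trade-off change when edges may also be deleted?
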